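# Ignoring Has a Price: The Optimal Sample Complexity of Regularized Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized weighting fits a model together with weights on the data, under a quadratic penalty of strength $\beta$ on the weights. Vainsencher, Mannor and Xu (2017) proved that its objective generalizes from $O((\beta/\varepsilon)^2d\log(B/\varepsilon))$ samples. Their theorem requires losses bounded by $B$, and applies to models with two thirds of their losses below $\beta$.

We remove both restrictions and determine the sample complexity up to absolute constants. At any level $L$ of the objective, and for small $\varepsilon$ and $\delta$, it is

$$\Theta\Big((L/\varepsilon)^2\,\kappa\,\big(D\log\kappa+\log(1/\delta)\big)\Big),\qquad \kappa=\beta/L+L/\beta,$$

in the worst case over distributions and over classes whose *capped* losses have Gaussian complexity $D$. No moment assumption is made. For location estimation, regression and principal component analysis, the magnitude of the outliers disappears from the bound.

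## 1. Introduction

This paper asks how much data is needed by a learner that may ignore part of it. In regularized weighting (Vainsencher et al., 2013, 2017), the learner minimizes a weighted loss over both the model and the weights, and pays $\beta$ times the squared distance of the weights from uniform. Points with very large losses receive weight zero.

The main statistical guarantee for this method is Theorem 11 of Vainsencher et al. (2017). Suppose that the losses of each model range over an interval of length $B$, and that the models have sup-norm covers of size $(C_0B/\varepsilon)^d$. The theorem shows that

$$O\Big((\beta/\varepsilon)^2\big(d\log(B/\varepsilon)+\log(1/\delta)\big)\Big)\tag{1}$$

samples bring the objective within $O(\varepsilon)$ of its expectation, uniformly over models with more than two thirds of their losses within $\beta$ of the minimum. This leaves open unbounded losses, small $\beta$, and whether the factor $\beta^2$ is right. We settle these questions.

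**Sample complexity:** Theorem 3 covers every distribution and every $\beta$. When $\beta$ exceeds the level $L$ of the objective, the factor $\beta^2$ improves to $\beta L$, up to a logarithm. When $\beta$ is smaller, it becomes $L^3/\beta$. The second regime includes models that fit an arbitrarily small fraction of the data.

**Optimality:** Theorem 6 matches the upper bound in all of $\beta,L,D,\varepsilon,\delta$, including the logarithm.

**Independence of outlier magnitude:** The bound sees the losses only after capping them. For the three problems on which the method was originally demonstrated, $d\log(B/\varepsilon)$ becomes a constant (location), the number of features (regression), or the rank (PCA).

Section 2 gives the structure of the objective. Sections 3 and 4 state the upper and lower bounds. Section 5 compares them with earlier work, and Section 6 concludes. The proofs are in the appendices.

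### Technical prelude

We write $\sigma f=\int f\,d\sigma$ and $[y]_+=\max\{y,0\}$. The empirical distribution of $n$ independent draws from $\nu$ is $\mu$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Suprema are assumed to satisfy the usual measurability conditions.

For a bounded set $U\subset\mathbb R^n$, let $G(U)=\mathbb E\sup_{u\in U}\sum_i g_iu_i$, where the $g_i$ are independent standard Gaussians. For a class $\mathcal U$ of functions, let $\mathcal U|_x$ be its set of value vectors on $x=(x_1,\dots,x_n)$, and put

$$\mathrm D(\mathcal U)=\sup_{n,\,x}\;G(\mathcal U|_x)^2/n.$$

Points may be repeated in $x$. Squares of functions and vectors are taken pointwise.

## 2. Formulation

Let $\ell^m:\mathcal X\to\mathbb R$ be the loss of a model $m\in\mathcal M$. For a probability measure $\sigma$, the objective is

$$\mathcal L_\beta(m;\sigma)=\min_{w\ge0,\ \sigma w=1}\big\{\sigma(w\ell^m)+\beta\,\sigma\big((w-1)^2\big)\big\}.$$

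We fix a lower bound $\rho^m$ on each loss, for example zero or $\inf_x\ell^m(x)$. We write $\bar\ell^m=\ell^m-\rho^m$ and $\bar{\mathcal L}_\beta=\mathcal L_\beta-\rho^m$. No upper bound is assumed.

**Proposition 1** *Fix $m$ and $\sigma$, and let*
$$\Phi_\sigma(t)=t-\beta-\frac1{4\beta}\,\sigma\big([t-\bar\ell^m]_+^2\big).$$

*(P1) Duality: $\bar{\mathcal L}_\beta(m;\sigma)=\max_t\Phi_\sigma(t)$. The maximum is attained at the solution $t_\sigma$ of $\sigma[t-\bar\ell^m]_+=2\beta$.*

*(P2) The objective bounds its own cutoff: $2\beta\le t_\sigma\le2\beta+2\bar{\mathcal L}_\beta(m;\sigma)$. Moreover, for $L>0$ and $T=2\beta+2L$,*
$$\min\{L,\bar{\mathcal L}_\beta(m;\sigma)\}=\min\Big\{L,\max_{0\le t\le T}\Phi_\sigma(t)\Big\}.$$

*(P3) Typical losses bound the objective: if $\sigma(\bar\ell^m\le b)\ge p>0$, then $\bar{\mathcal L}_\beta(m;\sigma)\le b+\beta(1-p)/p$.*

Property (P1) is classical (Ben-Tal and Teboulle, 2007; Maccheroni et al., 2009). Property (P2) replaces the two-thirds condition: up to level $L$, the objective depends only on the losses capped at $T$.

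## 3. Sample complexity for generalization

By (P2), it is natural to measure complexity after capping.

**Definition 2** *For $s>0$, let $u_s^m=\min\{1,\bar\ell^m/s\}$ and $\mathcal U_s=\{u_s^m:m\in\mathcal M\}$. Given $\beta,L>0$, put*
$$T=2\beta+2L,\qquad \kappa=\frac\beta L+\frac L\beta,\qquad D=\max\Big\{1,\sup_{L\le s\le T}\mathrm D(\mathcal U_s)\Big\}.$$
*The generalization gap up to level $L$ is*
$$\Gamma_L=\sup_{m\in\mathcal M}\Big|\min\{L,\bar{\mathcal L}_\beta(m;\mu)\}-\min\{L,\bar{\mathcal L}_\beta(m;\nu)\}\Big|.$$

Our main result is the following.

**Theorem 3** *Let $\nu$ be any distribution, $\beta,L>0$, $0<\varepsilon\le\min\{\beta,L\}$ and $\delta\in(0,1)$. If*
$$n\ge C\Big(\frac L\varepsilon\Big)^2\kappa\,\Big(D\log\kappa+\log\frac2\delta\Big),\tag{2}$$
*then $\Gamma_L\le\varepsilon$ with probability at least $1-\delta$. On this event,*
$$|\mathcal L_\beta(m;\mu)-\mathcal L_\beta(m;\nu)|\le\varepsilon$$
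*for every $m$ such that $\bar{\mathcal L}_\beta(m;\mu)<L-\varepsilon$ or $\bar{\mathcal L}_\beta(m;\nu)<L-\varepsilon$.*

The first condition on $m$ can be checked from the training objective, so it applies to the output of any algorithm. Also, if $\rho^m\equiv0$ and $\inf_m\mathcal L_\beta(m;\nu)<L-2\varepsilon$, then every empirical minimizer over the whole of $\mathcal M$ is $2\varepsilon$-optimal for $\nu$.

Since $\kappa L^2=\beta L+L^3/\beta$, the theorem has two regimes. We describe them using (P3), at constant confidence.

*Few outliers.* Consider models with $\bar\ell^m\le b\le\beta$ outside a fraction $\eta\le1/2$ of the distribution. Take $L=3(b+2\eta\beta)$ and $\varepsilon\le b$. The sample size is
$$O\big(\beta(b+\eta\beta)\,\varepsilon^{-2}D\log\kappa\big).$$
Only the outliers pay the factor $\beta^2$ of (1).

*Few inliers.* Consider models with $\nu(\bar\ell^m\le\beta)\ge p$, for any $p>0$. Taking $L=3\beta/p$ gives
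$$O\big((\beta/\varepsilon)^2p^{-3}D\log(e/p)\big).$$

### 3.1. Examples

**Proposition 4** *The following hold for every $s>0$.*

*(a) Let $\rho^m=\inf_x\ell^m(x)$. If for every $\eta>0$ the losses have a sup-norm $\eta$-cover of size at most $\max\{1,C_0B/\eta\}^d$, then $\mathrm D(\mathcal U_s)\le Cd\log(e+C_0B/s)$.*

*(b) If $\{\bar\ell^m\}$ has pseudo-dimension $d\ge1$, then $\mathrm D(\mathcal U_s)\le Cd$.*

*(c) Let the data be $(z,y)\in\mathbb R^d\times\mathcal H$, where $\mathcal H$ is a Hilbert space, and let*
$$\bar\ell^m(z,y)=\langle y-Wz,\;Q(y-Wz)\rangle,\qquad m=(W,Q).$$
*Here $W$ is any linear map, $Q\succeq0$, and $Q-\mathrm{Id}$ has trace norm at most $k$. Then $\mathrm D(\mathcal U_s)\le C(d+k+1)$.*

In (c), taking $z=1$ and $Q=\mathrm{Id}$ gives location estimation, with $D=O(1)$. Taking $Q=\mathrm{Id}$ gives regression with any number of outputs, with $D=O(d)$; a ridge penalty is absorbed into $\rho^m$. Taking $z=1$ and $Q$ a projection of corank $k$ gives affine PCA, with $D=O(k+1)$. Neither the dimension of $\mathcal H$ nor the size of the data enters.

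Part (a) gives a direct comparison with (1), under its assumptions and with its centering.

**Corollary 5** *Assume (a) with $C_0,d\ge1$, and assume $\bar\ell^m\le B$. Let $0<\varepsilon\le\beta$ and*
$$n\ge C(\beta/\varepsilon)^2\big(d\log(e+C_0B/\beta)+\log(2/\delta)\big).$$
*With probability at least $1-\delta$, every $m$ with $\nu(\bar\ell^m\le\beta)\ge2/3$ satisfies*
$$|\mathcal L_\beta(m;\mu)-\mathbb E_{\mu'}\mathcal L_\beta(m;\mu')|\le2\varepsilon,$$
*where $\mu'$ is an independent copy of $\mu$.*

## 4. Lower bounds

Every factor in (2) is needed.

**Theorem 6** *For all $\beta,L>0$ and integers $d\ge1$, there are a finite problem with $D\le Cd$ and a distribution $\nu$ with the following property. Let $0<\delta\le e^{-27}$ and $K=d\log\kappa+\log(2/\delta)$. For every $n\ge C\kappa K$, with probability at least $\delta$,*
$$\Gamma_L\ge cL\sqrt{\kappa K/n}.$$

Define the sample complexity as the size from which the guarantee of Theorem 3 always holds. Then (2) gives its worst-case order whenever $D\ge C$, $\delta\le c$ and $\varepsilon\le c\min\{\beta,L\}$.

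For $L=3\beta$, the construction has at most $C^d$ models, with losses in $\{0,8\beta\}$, and all satisfy the two-thirds condition. When $B\ge C\beta$, it meets assumption (a) with exponent $d_0\ge1$ for some $d\asymp d_0\log(B/\beta)$. The factor $\log(B/\beta)$ is therefore unavoidable if only that covering assumption is known.

Capped complexity is also necessary for individual classes.

**Proposition 7** *Suppose that some point $x_0$ has $\bar\ell^m(x_0)=0$ for all $m$. Then*
$$\sup_\nu\ \liminf_{n\to\infty}\sqrt n\,\mathbb E\Gamma_\beta\ \ge\ \beta\Big(\tfrac14\sqrt{\mathrm D(\mathcal U_\beta)}-C\Big).$$

The origin is such a point for regression, and for fitting linear subspaces of dimension at most $k$. Their capped losses realize every binary pattern on $d$ (respectively $k$) scaled basis vectors. Hence $\mathrm D(\mathcal U_\beta)\ge d/(2\pi)$ (respectively $k/(2\pi)$), matching Proposition 4(c).

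## 5. Related work

The closest result is Theorem 11 of Vainsencher et al. (2017), which is proved by bounded differences and a union bound. The same functional is known in finance as the monotone mean-variance preference (Maccheroni et al., 2009).

It is also an inverted optimized certainty equivalent in the sense of Lee et al. (2020), with disutility $[y+2\beta]_+^2/(4\beta)-\beta$. We follow them in treating the dual variable as one more parameter of the class. Their deviation bound assumes losses in $[0,B]$, and here contains a term of order $(1+B/\beta)B/\sqrt n$. Leqi et al. (2022) treat general risk functionals through uniform estimation of loss distribution functions. Maurer et al. (2021) analyze trimmed objectives for compactly supported data, with bounds that scale with the largest loss. Aigner-Horev et al. (2026) study a risk-averse counterpart, with divergence-constrained weights and the zero-one loss.

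Our main tool is a localization bound for squares of functions with small mean (Lemma 9). For classes of finite pseudo-dimension, bounds of this form and the need for their logarithm are classical (Haussler, 1995; Li et al., 2001), and our lower bound uses the same small-set phenomenon. Under a worst-case Rademacher assumption, which is the type we use, Srebro et al. (2010) showed that smoothness permits localization, at the cost of powers of $\log n$. Lemma 9 has no such cost. Its packing step uses a random target and its posterior, an idea also present in Haussler (1995).

Dimension-free bounds for fitting flats to *bounded* data are known (Canas et al., 2012; Bucarelli et al., 2023). Proposition 4(c) reduces unbounded data to the bounded case. The reduction borrows the determinant exchange argument of optimal design (see Madan et al., 2019) and the conditioning argument of sample compression (Littlestone and Warmuth, 1986).

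## 6. Conclusion

The sample complexity of regularized weighting is determined by the level of the objective, its mismatch $\kappa$ with $\beta$, and the complexity of the capped losses. For a fixed level, the best order is attained at $\beta\asymp L$. We have not optimized the constants, and our results do not address the computation of a global minimizer.

## Appendix A. Proof of Proposition 1

The map $t\mapsto\sigma[t-\bar\ell^m]_+$ is continuous, unbounded, at most $[t]_+$, and strictly increasing where positive. So $t_\sigma$ exists, is unique, and is at least $2\beta$. For feasible $w$ and any $t$,
$$\sigma(w\bar\ell^m)+\beta\sigma\big((w-1)^2\big)=t-\beta+\sigma\big(\beta w^2-w(t-\bar\ell^m)\big)\ge\Phi_\sigma(t).$$
Equality holds for $t=t_\sigma$ and the feasible weight $w=[t_\sigma-\bar\ell^m]_+/(2\beta)$. This proves (P1).

For $0\le t\le t_\sigma$ we have $\sigma([t-\bar\ell^m]_+^2)\le2\beta t$, so $\Phi_\sigma(t)\ge t/2-\beta$. Taking $t=t_\sigma$ bounds the cutoff. The identity in (P2) is immediate if $t_\sigma\le T$. Otherwise $\Phi_\sigma(T)\ge L$, and both sides equal $L$.

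For (P3), use the normalized indicator of $\{\bar\ell^m\le b\}$ as the weight. ∎

## Appendix B. Sample complexity theory

We use the following standard facts (see Boucheron et al., 2013).

**(G1) Comparison.** $G$ is subadditive and invariant under translation and reflection. Suppose families $f,a,b$ of vectors share an index set, and $\|f-f'\|^2\le\|a-a'\|^2+\|b-b'\|^2$ for all pairs of indices. Then $G(\{f\})\le G(\{a\})+G(\{b\})$, by the Sudakov–Fernique inequality. In particular, applying a $\lambda$-Lipschitz map in each coordinate multiplies $G$ by at most $\lambda$.

**(G2) Unions.** If $U_1,\dots,U_N$ lie in the Euclidean ball of radius $R$, Gaussian concentration gives
$$G\Big(\bigcup_jU_j\Big)\le\max_jG(U_j)+R\sqrt{2\log N}.$$

**(G3) Symmetrization.** For either sign,
$$\mathbb E\sup_{f\in\mathcal F}\pm(\mu f-\nu f)\le\sqrt{2\pi}\,\mathbb EG(\mathcal F|_x)/n,$$
where $x$ is the sample. If $0\in\mathcal F$, twice this bounds the expected supremum of the absolute value.

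**(G4) Concentration** (Bousquet, 2002). Suppose the functions in $\mathcal F$ take values in $[0,b]$ and have variance at most $v$. With probability at least $1-\delta$, the variable $Z=\sup_{\mathcal F}|\mu f-\nu f|$ satisfies
$$Z\le2\mathbb EZ+C\sqrt{v\log(1/\delta)/n}+Cb\log(1/\delta)/n.$$

We view $U\subset[0,1]^n$ as a class of functions on $\{1,\dots,n\}$. For $\alpha\in[0,\infty)^n$, the coordinatewise product satisfies
$$G(\alpha\circ U)\le\sqrt{\mathrm D(U)}\,\|\alpha\|_2.\tag{3}$$
When the $\alpha_i^2$ are integers, this follows by repeating coordinate $i$ exactly $\alpha_i^2$ times. Scaling and continuity give the general case.

### B.1. Localization for squares

In this subsection, $\mu$ is uniform on $\{1,\dots,n\}$. For $D\ge1$ and $\theta>0$, call $U\subset[0,1]^n$ a *$(D,\theta)$-set* if $\mathrm D(U)\le D$ and $\mu u\le\theta$ for all $u\in U$.

**Lemma 8** *Let $\gamma\in(0,1)$. If $N$ elements of a $(D,\theta)$-set satisfy $\mu((u-u')^2)>\gamma\theta$ pairwise, then $\log N\le C_\gamma D\log(e+1/\theta)$, where $C_\gamma$ depends only on $\gamma$.*

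**Proof** Let $P_u$ be the probability measure with $\mu$-density $u/\theta+1-\mu u/\theta$. This density lies between $u/\theta$ and $1+1/\theta$. Put $M=\lceil8/\gamma\rceil$ and $r=\lceil128\pi D/\gamma^2\rceil$.

Draw $u$ uniformly from the $N$ elements. Draw $i_1,\dots,i_r$ independently from $P_u$, and let
$$Y=\big(i_j,\lfloor Mu_{i_j}\rfloor\big)_{j\le r}.$$
Let $u'$ be a conditionally independent copy of $u$ given $Y$. Then $(u,u')$ is exchangeable, and $|u-u'|\le1/M$ at every sampled coordinate.

Conditionally on $u$, apply (G1) and (G3) to the class $\{|u-u''|:u''\in U\}$. This gives
$$\mathbb E\,P_u|u-u'|\le1/M+\sqrt{2\pi D/r}\le\gamma/4.$$
Since $(u-u')^2\le(u+u')|u-u'|$, exchangeability yields
$$\mathbb E\,\mu\big((u-u')^2\big)\le2\,\mathbb E\,\mu\big(u|u-u'|\big)\le2\theta\,\mathbb E\,P_u|u-u'|\le\gamma\theta/2.$$
By separation and Markov's inequality, $\Pr(u'=u)\ge1/2$.

On the other hand, $Y$ takes at most $(n(M+1))^r$ values. Each has probability at most $((1+1/\theta)/n)^r$ given $u$. As $u'$ is drawn using only $Y$,
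$$\Pr(u'=u)\le\frac1N\sum_y\max_u\Pr(Y=y\mid u)\le\frac{\big((M+1)(1+1/\theta)\big)^r}{N}.$$
Comparing the two bounds proves the lemma. ∎

Write $\omega(\theta)=\sqrt{\theta\log(e+1/\theta)}$.

**Lemma 9** *Every $(D,\theta)$-set satisfies $G(\{u^2:u\in U\})\le C\,\omega(\theta)\sqrt{Dn}$.*

**Proof** Fix $n$, and let $A_n$ be the best constant in this inequality over all $D,\theta,U$. Since $\|u^2\|_2\le\sqrt{n\theta}$, we have $A_n\le\sqrt n<\infty$. We show that $A_n\le C+A_n/2$.

Let $\lambda=1/32$, and let $\gamma$ be a small absolute constant chosen below. A maximal separated set as in Lemma 8 partitions $U$ into $N$ cells. Each cell has a center $u_0\in U$, and its members satisfy $\mu((u-u_0)^2)\le\gamma\theta$. In a fixed cell, put
$$\xi=|u-u_0|,\qquad a=\min\{1,\xi/\lambda\},\qquad b=[\xi-\lambda/2]_+.$$
Then
$$u^2=2u_0u-u_0^2+\lambda^2a^2+\psi(b^2),\qquad \psi(y)=\big[(\sqrt y+\lambda/2)^2-\lambda^2\big]_+.$$
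The function $\psi$ is 2-Lipschitz on $[0,\infty)$.

By (G1), the vectors $a$ form a $(D/\lambda^2,2\theta/\lambda)$-set. Since $b\le\xi^2/(2\lambda)$, the vectors $b$ form a $(D,16\gamma\theta)$-set. Apply (3) to the linear term, using $\|u_0\|_2\le\sqrt{n\theta}$, and apply (G2) to the union of the cells:
$$G(\{u^2\})\le2\sqrt{Dn\theta}+A_n\sqrt{Dn}\,\big(\lambda\,\omega(2\theta/\lambda)+2\omega(16\gamma\theta)\big)+\sqrt{2n\theta\log N}.$$

We have $\lambda\omega(2\theta/\lambda)\le\sqrt{2\lambda}\,\omega(\theta)=\omega(\theta)/4$. Also $\omega(q\theta)\le\sqrt{q\log(e/q)}\,\omega(\theta)$ for $q\le1$. We can therefore fix $\gamma$ so that $2\omega(16\gamma\theta)\le\omega(\theta)/4$ for all $\theta$. By Lemma 8, the first and last terms are at most $C\omega(\theta)\sqrt{Dn}$. Hence $A_n\le C+A_n/2$. ∎

### B.2. Proof of Theorem 3

Put $K=D\log\kappa+\log(2/\delta)$. Since $\kappa\ge2$, we have $\log(e+\kappa)\le3\log\kappa$. The last assertion of the theorem follows directly from $\Gamma_L\le\varepsilon$, which we prove in two cases.

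**Case 1: $L\le\beta$.** Here $T\le4\beta$. For $0\le t\le T$, define
$$F_{m,t}=\int_0^t(u_s^m)^2\,ds.$$
For $t>0$, this equals $2\bar\ell^m-(\bar\ell^m)^2/t$ where $\bar\ell^m\le t$, and equals $t$ elsewhere. Consequently,
$$\min\{\bar\ell^m,t\}\le F_{m,t}\le t,\qquad \Phi_\sigma(t)=\frac{t\,\sigma F_{m,t}-(t-2\beta)^2}{4\beta}.\tag{4}$$
Let $\mathcal F=\{F_{m,t}:\nu F_{m,t}\le5L\}$, which contains zero. Let $\Delta=\sup_{\mathcal F}|\mu F-\nu F|\le T$.

*Step 1: bounding $\Delta$.* Fix the sample, and split each $F_{m,t}\in\mathcal F$ as
$$F_{m,\min\{t,L\}}+\int_L^T\mathbf 1\{s\le t\}(u_s^m)^2\,ds.$$
The first term is 2-Lipschitz in $Lu_L^m$ and 1-Lipschitz in $\min\{t,L\}$. By (G1), it contributes at most $CL\sqrt{Dn}$ to $G(\mathcal F|_x)$.

For $s\le t$, (4) gives $s\,\mu u_s^m\le\mu F_{m,s}\le\mu F_{m,t}\le5L+\Delta$. By (G2), $\mathrm D(\mathcal U_s\cup\{0\})\le5D$ for $s\in[L,T]$. Lemma 9 therefore applies to the integrand with $\theta=(5L+\Delta)/s\ge1/\kappa$. We obtain
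$$\begin{aligned}
G(\mathcal F|_x)&\le C\sqrt{Dn}\Big(L+\int_L^T\sqrt{(5L+\Delta)\,s^{-1}\log\kappa}\;ds\Big)\\
&\le C\sqrt{n\beta(L+\Delta)D\log\kappa}.
\end{aligned}$$
By (G3) and Jensen's inequality, $\mathbb E\Delta\le C\sqrt{\beta(L+\mathbb E\Delta)K/n}$. Solve this inequality for $\mathbb E\Delta$, and apply (G4) with $b=T$ and $v=5LT$. With probability at least $1-\delta$,
$$\Delta\le C\big(\sqrt{\beta LK/n}+\beta K/n\big)\le\varepsilon.$$
The last step uses (2), $\kappa L^2\ge\beta L$ and $\varepsilon\le L$.

*Step 2: passing to the objective.* Assume $\Delta\le\varepsilon$, and fix $m$.

If $\nu F_{m,T}\le5L$, then (4) gives $|\Phi_\mu-\Phi_\nu|\le\Delta$ on $[0,T]$. By (P2), the gap for $m$ is at most $\varepsilon$.

Otherwise, continuity gives $t<T$ with $\nu F_{m,t}=5L$, and then $\mu F_{m,t}\ge4L$. Thus $\sigma F_{m,T}\ge4L$ for both $\sigma\in\{\mu,\nu\}$. Since $u_s^m$ is nonincreasing in $s$ and $T\le4\beta$,
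$$\Phi_\sigma(2\beta)=\tfrac12\sigma F_{m,2\beta}\ge\tfrac14\sigma F_{m,T}\ge L.$$
Both objectives are clipped at $L$, so the gap for $m$ is zero.

**Case 2: $L>\beta$.** Put $p=\beta/L$. Then $T\le4L$, $2\beta/T\le p$ and $1/p\le\kappa$. For $0\le t\le T$, define
$$v_{m,t}=[t-\bar\ell^m]_+/T=[t/T-u_T^m]_+.$$
The class $\mathcal V$ of these functions contains zero, and $\mathrm D(\mathcal V)\le4D$ by (G1). Let
$$Z=\sup_{v\in\mathcal V}|\mu v-\nu v|,\qquad \Delta=\sup_{v\in\mathcal V,\ \nu v\le2p}|\mu(v^2)-\nu(v^2)|.$$

*Step 1: bounding $Z$ and $\Delta$.* Since $\varepsilon\le\beta$, (2) gives $n\ge CK/p^2$. By (G3) and (G4), $\mathbb EZ\le p$, and $Z\le p$ with probability at least $1-\delta/2$.

On the sample, the functions $v$ in the definition of $\Delta$ form a $(4D,2p+Z)$-set. Lemma 9, (G3) and Jensen's inequality give $\mathbb E\Delta\le C\sqrt{pK/n}$. Their squares have variance at most $2p$. So with probability at least $1-\delta/2$,
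$$\Delta\le C\big(\sqrt{pK/n}+K/n\big).$$

*Step 2: passing to the objective.* Work on both events and fix $m$. Let $t^*$ be the largest $t\in[0,T]$ with $\nu v_{m,t}\le2p$. If $t^*<T$, then $\nu v_{m,t^*}=2p$ and $\mu v_{m,t^*}\ge p\ge2\beta/T$, so $t_\mu,t_\nu\le t^*$. If $t^*=T$, we use (P2). In either case, for both measures,
$$\min\{L,\bar{\mathcal L}_\beta(m;\sigma)\}=\min\Big\{L,\max_{0\le t\le t^*}\Phi_\sigma(t)\Big\}.$$
It follows that
$$\Gamma_L\le\frac{T^2}{4\beta}\Delta\le\frac{4L}p\Delta\le CL\big(\sqrt{\kappa K/n}+\kappa K/n\big)\le\varepsilon.\qquad∎$$

### B.3. Proof of Corollary 5

By (P3), the models in question have $\bar{\mathcal L}_\beta(m;\nu)\le3\beta/2$. Theorem 3 with $L=3\beta$ and Proposition 4(a) bound their deviations from $\mathcal L_\beta(m;\nu)$ by $\varepsilon$.

It remains to change the centering. Fix one such model, and let $Z=|\mathcal L_\beta(m;\mu')-\mathcal L_\beta(m;\nu)|\le B$. Theorem 3 for this single model gives $\Pr(Z>s)\le Ce^{-cns^2/\beta^2}$ for $0<s\le\beta$. Hence
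$$\mathbb EZ\le C\beta/\sqrt n+CBe^{-cn}\le\varepsilon,$$
where we used $\log(e+B/\varepsilon)\le(\beta/\varepsilon)^2\log(e+B/\beta)$. ∎

## Appendix C. Proof of Proposition 4

Dudley's inequality gives $G(\mathcal U_s|_x)\le C\sqrt n\int_0^1\sqrt{\log N(\eta)}\,d\eta$, where $N(\eta)$ is the empirical $L^2$ covering number.

In (a), $\|u_s^m-u_s^{m'}\|_\infty\le2\|\ell^m-\ell^{m'}\|_\infty/s$, so $N(\eta)\le\max\{1,2C_0B/(s\eta)\}^d$. In (b), capping does not increase the pseudo-dimension, so $N(\eta)\le(C/\eta)^{Cd}$ (Haussler, 1995). Integration proves both parts.

For (c), let $k\ge1$ be an integer. Let $\mathcal Q_k$ be the set of positive semidefinite matrices on $\mathbb R^N$ with $\|Q-\mathrm{Id}\|_{\rm tr}\le k$, and put $h_Q(x)=[1-x^\top Qx]_+$. We first treat bounded points, and then reduce to them.

**Lemma 10** *If $\|z_i\|\le2$ for all $i\le n$, then $G(\{h_Q:Q\in\mathcal Q_k\}|_z)\le C\sqrt{kn}$.*

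**Proof** Split $Q-\mathrm{Id}=Q_+-Q_-$ into its positive and negative parts. Both have trace at most $k$, and $Q_-\preceq\mathrm{Id}$. Therefore
$$h_Q(z)=\Big[1-\|z\|^2+z^\top Q_-z-\min\{1,\|Q_+^{1/2}z\|^2\}\Big]_+.$$
By (G1), it suffices to bound $G$ for $z^\top Q_-z$ and for $\|Q_+^{1/2}z\|$.

Since $\|Q_-\|_F\le\sqrt k$, the first is at most $\sqrt k\,\mathbb E\|\sum_ig_iz_iz_i^\top\|_F\le4\sqrt{kn}$.

For a standard Gaussian vector $\xi$, we have $\|Q_+^{1/2}z\|=\sqrt{\pi/2}\,\mathbb E|\langle Q_+^{1/2}\xi,z\rangle|$ and $\mathbb E\|Q_+^{1/2}\xi\|\le\sqrt k$. So, using (G1), the second is at most
$$\sqrt{\pi k/2}\;\mathbb E\sup_{\|a\|\le1}\sum_ig_i|\langle a,z_i\rangle|\le\sqrt{2\pi kn}.\qquad∎$$

Given $X_1,\dots,X_r\in\mathbb R^N$ and $I\subset\{1,\dots,r\}$, define
$$\Sigma_I=\tfrac14\sum_{i\in I}X_iX_i^\top,\qquad M_I=\mathrm{Id}+\Sigma_I,\qquad E_I=\{x:x^\top M_I^{-1}x\le4\}.$$

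**Lemma 11** *For each $Q\in\mathcal Q_k$ there is a set $I$, with $|I|\le4k$, such that $M_I^{1/2}QM_I^{1/2}\in\mathcal Q_{2k}$ and $h_Q(X_j)=0$ whenever $X_j\notin E_I$.*

**Proof** Let $S=\{j:X_j^\top QX_j\le1\}$. Among subsets of $S$ of size $\min\{4k,|S|\}$, choose $I$ to maximize $\det M_I$. The matrix $M_I^{1/2}QM_I^{1/2}$ has the same spectrum as $Q+Q^{1/2}\Sigma_IQ^{1/2}$. Its trace distance from the identity is thus at most $k+|I|/4\le2k$.

It remains to show that $X_j\in E_I$ for $j\in S$. This is clear for $j\in I$. Otherwise let $J=I\cup\{j\}$, so $|J|=4k+1$. For $i\in J$, put $\tau_i=X_i^\top M_J^{-1}X_i/4$. The matrix $P=\Sigma_JM_J^{-1}$ satisfies $0\preceq P\preceq\mathrm{Id}$ and $P\preceq\Sigma_J$. Hence
$$\sum_{i\in J}\tau_i=\operatorname{tr}\big((\mathrm{Id}-Q)P\big)+\operatorname{tr}(QP)\le k+|J|/4\le|J|/2.$$
Since $\det M_{J\setminus\{i\}}=(1-\tau_i)\det M_J$, the choice of $I$ gives $\tau_j=\min_i\tau_i\le1/2$. Therefore
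$$1+\tfrac14X_j^\top M_I^{-1}X_j=\frac{\det M_J}{\det M_I}=\frac1{1-\tau_j}\le2.\qquad∎$$

**Lemma 12** *In every dimension $N$, we have $\mathrm D(\{h_Q:Q\in\mathcal Q_k\})\le Ck$.*

**Proof** Call this quantity $D$. It is finite by part (b), because quadratic forms on $\mathbb R^N$ form a finite-dimensional space. We may assume $D\ge k$.

Fix $x_1,\dots,x_n$, with empirical measure $\mu$. Fix an absolute $\theta>0$ so small that the bound of Lemma 9 is at most $\frac14\sqrt{Dn}$.

*Step 1: a small family of ellipsoids.* Draw $X_1,\dots,X_r$ independently from $\mu$, where $r=\lceil AD\rceil$ and $A\ge8$ is a large absolute constant. The number of sets $I$ of size at most $4k$ is at most $N_0=(er/(4k))^{4k}$.

Fix $I$ and condition on $(X_i)_{i\in I}$. At least $r/2$ independent draws remain. By (G1), (G3) and the bounded differences inequality, with probability at least $1-1/(2N_0)$,
$$\sup_Q\Big\{\mu(h_Q\mathbf 1_{E_I^c})-\frac1{r-|I|}\sum_{j\notin I}(h_Q\mathbf 1_{E_I^c})(X_j)\Big\}\le\sqrt{\frac{4\pi D}r}+\sqrt{\frac{\log(2N_0)}r}.$$
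Since $r\ge AD\ge Ak$, the right side is at most $\theta$ for large $A$. By a union bound, we can fix a realization for which this holds for all $I$. Lemma 11 then assigns to each $Q$ a set $I(Q)$ with $\mu(h_Q\mathbf 1_{E_{I(Q)}^c})\le\theta$.

*Step 2: a recursion for $D$.* Consider the matrices with $I(Q)=I$. On $E_I$, substitute $z=M_I^{-1/2}x$. Lemmas 10 and 11 and (G1) show that $h_Q^2\mathbf 1_{E_I}$ contributes at most $C\sqrt{kn}$ to $G$. By Lemma 9, $h_Q^2\mathbf 1_{E_I^c}$ contributes at most $\frac14\sqrt{Dn}$. Taking the union over $I$,
$$G(\{h_Q^2\}|_x)\le C\sqrt{kn}+\tfrac14\sqrt{Dn}+\sqrt{2n\log N_0}.$$
This holds for every sequence $x$.

Finally, $h_Q(x)=\varphi\big(h_Q(x/\sqrt2)^2\big)$, where $\varphi(y)=[2\sqrt y-1]_+$ is 2-Lipschitz. Thus
$$\sqrt D\le C\sqrt k+\tfrac12\sqrt D+C\sqrt{k\log(eAD/k)},$$
which forces $D/k\le C$. ∎

**Proof of Proposition 4(c)** It suffices to consider a fixed sample and finitely many models. For $R>0$, put
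$$x=(Rz,y)/\sqrt s,\qquad \widetilde Q=[-W/R,\ \mathrm{Id}]^*\,Q\,[-W/R,\ \mathrm{Id}].$$
Then $u_s^m(z,y)=1-h_{\widetilde Q}(x)$. As $R\to\infty$, $\widetilde Q-\mathrm{Id}$ converges in trace norm to $\operatorname{diag}(-\mathrm{Id}_d,Q-\mathrm{Id})$. For large $R$, its trace norm is at most $d+k+1$ for all the chosen models. Compression to the span of the sample preserves positivity and does not increase the trace norm. Lemma 12 now applies. ∎

## Appendix D. Proofs of the lower bounds

**Proof of Theorem 6** We use the reverse Chernoff bound of Klein and Young (2015). If $\theta,\gamma\in(0,1/2]$ and $\gamma^2n\theta\ge3$, then
$$\Pr\big(\mathrm{Bin}(n,\theta)\ge(1+\gamma)n\theta\big)\ge e^{-9\gamma^2n\theta}.\tag{5}$$

*Step 1: the construction.* Let $A=\lceil4e^{27}\rceil$. Take $\nu$ uniform on $dR$ points, with one model for each subset $S$ of size $d$, and $\rho^m=0$. The integer $R$ and the losses are as follows.

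- If $L\ge A\beta$, let $R=\lfloor L/\beta\rfloor$. The loss is zero on $S$ and $T$ elsewhere.
- If $L<A\beta$, let $R=\lceil A\kappa\rceil$. The loss is $T$ on $S$ and zero elsewhere.

In both cases $R\ge A$ and $c\kappa\le R\le C\kappa$. For $s\le T$, the capped losses form a binary class of VC dimension at most $d$, so $D\le Cd$.

By (P1) and (P2), a loss that is zero on mass $q$ and $T$ elsewhere has clipped objective
$$\phi(q)=\min\{L,\beta(1-q)/q\},\qquad \phi(0)=L.$$
We claim that $\Gamma_L\ge cL\gamma$ whenever some $S$ has $\mu(S)\ge(1+\gamma)/R$ with $0<\gamma\le1/2$.

In the first case, $\phi(1/R)=\beta(R-1)$. The gap is therefore at least $\beta R\gamma/(1+\gamma)\ge L\gamma/4$.

In the second case, $y\mapsto\phi(1-y)$ is nondecreasing. On $[0,2/R]$ it is not clipped and has slope at least $\beta$. The gap is at least $\beta\gamma/R\ge cL\gamma$, because $\kappa\le(1+A^2)\beta/L$.

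*Step 2: two choices of $\gamma$.* Put
$$\gamma_1^2=\frac{R\log(1/\delta)}{9n},\qquad \gamma_2^2=\frac{dR\log(R/4)}{9n}.$$
For $n\ge C\kappa K$, both $\gamma_1$ and $\gamma_2$ are at most $1/2$. By (5), a fixed $S$ has $\mu(S)\ge(1+\gamma_1)/R$ with probability at least $\delta$.

Let $H$ count the points with empirical mass at least $(1+\gamma_2)/(dR)$. By (5), $\mathbb EH\ge4d$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so $\operatorname{Var}H\le\mathbb EH$. Chebyshev's inequality gives $\Pr(H\ge d)\ge5/9$. On this event, some $S$ has $\mu(S)\ge(1+\gamma_2)/R$.

The theorem follows because $\max\{\gamma_1,\gamma_2\}\ge c\sqrt{\kappa K/n}$. ∎

**Proof of Proposition 7** Fix $x=(x_1,\dots,x_r)$. Let $\nu$ put mass $\nu_0=3/4$ on $x_0$ and mass $\nu_i=1/(4r)$ on each $x_i$. By (P3), no objective is clipped under $\nu$. The same holds under $\mu$ when $\mu(\{x_0\})\ge1/2$, an event whose probability tends to one.

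Let $t_m\in[2\beta,4\beta]$ be the cutoff of $m$ under $\nu$, and put $f_m=[t_m-\bar\ell^m]_+^2/(4\beta)\le4\beta$. By (P1),
$$\mathcal L_\beta(m;\mu)-\mathcal L_\beta(m;\nu)\ge\nu f_m-\mu f_m.$$
The multinomial central limit theorem and Fatou's lemma give
$$\begin{aligned}
\liminf_n\sqrt n\,\mathbb E\Gamma_\beta&\ge\mathbb E\sup_m\sum_{i=0}^r\sqrt{\nu_i}\,g_i\big(f_m(x_i)-\nu f_m\big)\\
&\ge\frac{G(\{f_m\}|_x)}{2\sqrt r}-C\beta.
\end{aligned}$$
Since $t_m\ge2\beta$,
$$\beta(1-u_\beta^m)=\Big[\max\{2\sqrt{\beta f_m},\beta\}+\beta-t_m\Big]_+.$$
The inner maximum is 2-Lipschitz in $f_m$. By (G1), $\beta G(\mathcal U_\beta|_x)\le2G(\{f_m\}|_x)+C\beta\sqrt r$. Combine the two bounds and take the supremum over $r$ and $x$. ∎
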